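\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A short proof of the uniform expansion \\ for the small eigenvalues of a symmetric matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the second-order eigenvalue expansion on which Fortin, Gagliardini and Scaillet (2022) base their tests for the number of latent factors. We complete a square in a quadratic form and evaluate the form at one vector, obtained by solving $K-1$ homogeneous linear equations in $K$ unknowns. The argument rests on the spectral theorem. It invokes no perturbation theorem and inverts no perturbed matrix. It delivers the expansion at full strength, with an explicit constant, and with the dimension removed from both the assumption and the remainder.
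\end{abstract}

\section{Introduction}

Inference on the number of latent factors often depends on how estimation error moves the zero eigenvalues of a reduced-rank matrix. In Theorem 1 of their paper, Fortin, Gagliardini and Scaillet (2022), henceforth FGS, expand these eigenvalues to second order, with a cubic remainder that is uniform in the matrix and in the error. They need the second order for their instrumental variable statistic, and the uniformity for semi-strong factors. Their proof solves the perturbed eigenvector equations approximately, and then controls a non-orthogonal change of basis.

Related results come from two lines of work. The first one derives expansions, in the tradition of Kato (1980). Torki (2001) and Zhang, Zhang and Xiao (2013) compute second-order directional derivatives of eigenvalues. Carlsson (2018, Corollary 4.2) obtains the same approximation as FGS, with a constant that depends on the unperturbed matrix. Stankewitz and Wahl (2026) develop perturbation series for multiple eigenvalues, and Hrobat and Nakatsukasa (2026) give cubic error bounds for simple ones. The second line reduces the eigenvalue problem to a Schur complement that depends on the unknown eigenvalue. Mathias (1998) and Li and Li (2005) derive quadratic residual bounds in this way, and Dusson, Sigal and Stamm (2021) study the resulting fixed point problem. That technique is the closest to ours, and it gives the shortest route to the FGS theorem that we can assemble from earlier work.

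This paper shows that the eigenvalue-dependent Schur complement can be avoided, together with all the estimates that it requires. We complete the square with respect to the \emph{unperturbed} matrix. An error term remains, but the square absorbs it up to a cubic quantity. The ingredients are classical. Finding a test vector by counting dimensions is the standard way to prove the inequalities of Weyl and Cauchy; see Ikebe, Inagaki and Miyamoto (1987) and Parlett (1998). Letting a spectral gap absorb error terms is the idea behind the first-order projection lemma of Kempe, Kitaev and Regev (2006). Our contribution is to combine them so that a single test vector gives the second-order result.

Section 2 states the expansion and deduces the FGS theorem. Section 3 compares the argument with earlier ones, and Section 4 concludes. The Appendix contains the complete proof.

\section{Uniform expansion of the small eigenvalues}

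\subsection{Setting and main result}

We write $\delta_j(\cdot)$ for the $j$th largest eigenvalue of a real symmetric matrix, $|\cdot|$ for the Euclidean norm, $\Vert\cdot\Vert_2$ for the spectral norm, and $\Vert\cdot\Vert$ for the Frobenius norm.

Consider a symmetric $K\times K$ matrix $A=UDU'$ of rank $k$, where $D$ is $k\times k$, diagonal and invertible, and $[U:Q]$ is an orthogonal matrix. We take $1\leq k<K$.\footnote{For $k=0$ the expansion is exact, since $\hat A=\hat\Psi$ and $Q$ is orthogonal. For $k=K$ there is nothing to prove.} For a symmetric perturbation $\hat\Psi$, define
\begin{equation*}
\hat A=A+\hat\Psi,\qquad B=U'\hat\Psi Q,\qquad M=Q'\hat\Psi Q-B'D^{-1}B .
\end{equation*}
The size of the perturbation and the spectral gap are
\begin{equation*}
\varepsilon=\Vert\hat\Psi\Vert_2,\qquad \gamma=\min_i|D_{ii}|=1/\Vert D^{-1}\Vert_2 .
\end{equation*}
Finally, $p$ is the number of positive eigenvalues of $A$, so that its zero eigenvalues occupy positions $p+1,...,p+K-k$. For a variance-covariance matrix, $p=k$. The Appendix establishes the next bound.

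\begin{theorem}\label{thm:main}
If $\varepsilon\leq\gamma/6$, then for $j=1,...,K-k$:
\begin{equation}\label{eq:main}
\left|\delta_{p+j}(\hat A)-\delta_j(M)\right|\leq 6\,\varepsilon^3/\gamma^2 .
\end{equation}
\end{theorem}

The eigenvalues of $D$, $M$ and $\hat A$ may have any multiplicities. The statement is deterministic, so it applies to random matrices realization by realization.

\subsection{The FGS theorem}

The Frobenius norm dominates the spectral norm, so that $\varepsilon\leq\Vert\hat\Psi\Vert$ and $1/\gamma\leq\Vert D^{-1}\Vert$. Since $3(K+1)^{3/2}\geq6$, Theorem \ref{thm:main} applies under the FGS assumption.

\begin{corollary}[Theorem 1 in FGS]\label{cor:FGS}
Suppose that $\Vert\hat\Psi\Vert\leq\frac{1}{3\Vert D^{-1}\Vert(K+1)^{3/2}}$. If $A$ is positive semi-definite, then for $j=1,...,K-k$:
\begin{equation*}
\left|\delta_{k+j}(\hat A)-\delta_j\left(Q'\hat\Psi Q-Q'\hat\Psi UD^{-1}U'\hat\Psi Q\right)\right|\leq6\,\Vert D^{-1}\Vert^2\Vert\hat\Psi\Vert^3 .
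\end{equation*}
For a general symmetric $A$, the same bound holds with $\delta_{p+j}(\hat A)$ in place of $\delta_{k+j}(\hat A)$.
\end{corollary}

FGS bound the remainder by $C\Vert D^{-1}\Vert^2K^4\Vert\hat\Psi\Vert^3$ for a universal constant $C$. Corollary \ref{cor:FGS} gives $C=6$ and drops the factor $K^4$. Positive semi-definiteness is implicit in their statement, and holds in all their applications. Without it the index has to be $p+j$: for $A=\mathrm{diag}(-1,0)$ and $\hat\Psi=0$, we have $\delta_{k+1}(\hat A)=-1$ while $M=0$.

The order of the remainder in (\ref{eq:main}) cannot be improved. Take $A=\mathrm{diag}(\gamma,0)$ and $\hat\Psi=t\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ with $t>0$. Then $\varepsilon=\sqrt2\,t$, $M=-t-t^2/\gamma$, and as $t\to0$:
\begin{equation*}
\delta_2(\hat A)=\tfrac12\left(\gamma-\sqrt{(\gamma+2t)^2+4t^2}\right)=M+\frac{\varepsilon^3}{\sqrt2\,\gamma^2}+O(t^4).
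\end{equation*}

\section{Comparison with earlier proofs}

Nothing in this section is needed for Theorem \ref{thm:main} or Corollary \ref{cor:FGS}.

\subsection{Proof by eigenvector equations}

FGS write the perturbed eigenvectors as $Q\hat R+U\hat S$ and obtain two coupled matrix equations. They bound the small eigenvalues by the Hoffman-Wielandt inequality, bound $\hat S$, and substitute back to expand $\hat S$. They then show that $\hat R$ is invertible, bound $\hat R^{-1}$ by the Courant-Fischer formula, and pass from an approximate similarity to the eigenvalues. None of these estimates appears in our proof, which approximates no eigenvector.

\subsection{Proof by a shifted Schur complement}

The technique of Mathias (1998) and Li and Li (2005) can be adapted to our problem in five steps. Let $\lambda=\delta_{p+j}(\hat A)$ and $H_\lambda=D+U'\hat\Psi U-\lambda I_k$.
\begin{enumerate}
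\item Weyl's inequality gives $|\lambda|\leq\varepsilon$.
\item A second application shows that $H_\lambda$ has the inertia of $D$, and bounds $H_\lambda^{-1}$.
\item Block elimination in $\hat A-\lambda I_K$ and Sylvester's law of inertia give the implicit equation $\lambda=\delta_j(Q'\hat\Psi Q-B'H_\lambda^{-1}B)$.
\item The resolvent identity bounds $H_\lambda^{-1}-D^{-1}$.
\item A third application of Weyl's inequality transfers this bound to $\lambda-\delta_j(M)$.
\end{enumerate}
Our proof keeps the elimination in step 3, but uses $D$ as the pivot. Matrix $M$ then appears at once, and steps 1, 2, 4 and 5 disappear. The theorems of Weyl and Sylvester are themselves proved by dimension counts, and one direct count replaces the four appeals to them. The price is a larger numerical constant. The five steps lead to the bound $2\varepsilon^3/[\gamma(\gamma-2\varepsilon)]$, which is also free of $K$, and is smaller than (\ref{eq:main}) by a factor between two and three.

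\subsection{Proof by the characteristic polynomial}

Carlsson (2018) locates the roots of the characteristic polynomial with Cartan's minimum modulus theorem and an induction over the terms of the determinant. His Theorem 1.3 is a finer estimate. It replaces $M$ by $S=Q'\hat\Psi Q-B'H_0^{-1}B$, where $H_0=D+U'\hat\Psi U$, and has remainder $O(\Vert S\Vert\,\Vert B\Vert^2)$. Our argument yields this estimate too.

Suppose first that $U'\hat\Psi U=0$. Inequality (\ref{eq:test}) in the Appendix needs no condition on $\varepsilon$. With $\mu=\delta_j(M)$ and $|u|^2\leq2|w|^2+2\Vert B\Vert_2^2/\gamma^2$, it gives
\begin{equation*}
\delta_{p+j}(\hat A)-\mu\geq(\gamma-2|\mu|)|w|^2-2|\mu|\,\Vert B\Vert_2^2/\gamma^2 .
\end{equation*}
After the same change of sign as in the Appendix, we obtain
\begin{equation}\label{eq:relative}
|\delta_{p+j}(\hat A)-\mu|\leq2|\mu|\,\Vert B\Vert_2^2/\gamma^2\qquad\text{whenever }2|\mu|\leq\gamma .
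\end{equation}
For a general $\hat\Psi$ with $\varepsilon\leq\gamma/6$, regard $UH_0U'$ as the unperturbed matrix, and rotate the columns of $U$ to make $H_0$ diagonal. The new perturbation has a zero upper-left block, and $S$ takes the role of $M$. By Weyl's inequality $|\delta_i(H_0)-\delta_i(D)|\leq\varepsilon$, the integer $p$ is unchanged and the new gap is at least $5\gamma/6$. Moreover, $\Vert S\Vert_2\leq\varepsilon+6\varepsilon^2/(5\gamma)\leq\gamma/5$. Hence (\ref{eq:relative}) applies, and $2(6/5)^2<3$ leads to an explicit form of Carlsson's estimate.

\begin{proposition}
If $\varepsilon\leq\gamma/6$, then for $j=1,...,K-k$:
\begin{equation*}
|\delta_{p+j}(\hat A)-\delta_j(S)|\leq3\,|\delta_j(S)|\,\Vert B\Vert_2^2/\gamma^2 .
\end{equation*}
\end{proposition}

\section{Concluding remarks}

One identity and one dimension count suffice for the uniform second-order expansion of the small eigenvalues. Corollary \ref{cor:FGS} can replace the original theorem wherever FGS use it. Since Theorem \ref{thm:main} involves only the spectral norm of the error and the gap, it remains available when the dimension grows or the factors weaken, as long as $\varepsilon\leq\gamma/6$.

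\section*{References}
{\setlength{\parindent}{0pt}\setlength{\parskip}{\medskipamount}

Carlsson, M., 2018. Perturbation theory for the spectral decomposition of Hermitian matrices. arXiv:1809.09480.

Dusson, G., Sigal, I. M., and Stamm, B., 2021. The Feshbach-Schur map and perturbation theory. arXiv:2105.02058.

Fortin, A.-P., Gagliardini, P., and Scaillet, O., 2022. Eigenvalue tests for the number of latent factors in short panels. arXiv:2210.16042 (the version discussed here). Published in Journal of Financial Econometrics, 2023, nbad024.

Hrobat, F., and Nakatsukasa, Y., 2026. Matrix perturbation theory in the tangent space of isospectral matrices. arXiv:2602.22084.

Ikebe, Y., Inagaki, T., and Miyamoto, S., 1987. The monotonicity theorem, Cauchy's interlace theorem, and the Courant-Fischer theorem. American Mathematical Monthly, 94, 352-354.

Kato, T., 1980. Perturbation theory for linear operators. Berlin: Springer.

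Kempe, J., Kitaev, A., and Regev, O., 2006. The complexity of the local Hamiltonian problem. SIAM Journal on Computing, 35, 1070-1097.

Li, C.-K., and Li, R.-C., 2005. A note on eigenvalues of perturbed Hermitian matrices. Linear Algebra and its Applications, 395, 183-190.

Mathias, R., 1998. Quadratic residual bounds for the Hermitian eigenvalue problem. SIAM Journal on Matrix Analysis and Applications, 19, 541-550.

Parlett, B. N., 1998. The symmetric eigenvalue problem. Philadelphia: SIAM.

Stankewitz, B., and Wahl, M., 2026. Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning. arXiv:2606.16373.

Torki, M., 2001. Second-order directional derivatives of all eigenvalues of a symmetric matrix. Nonlinear Analysis, 46, 1133-1150.

Zhang, L., Zhang, N., and Xiao, X., 2013. On the second-order directional derivatives of singular values of matrices and symmetric matrix-valued functions. Set-Valued and Variational Analysis, 21, 557-586.
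\par}

\section*{Appendix: Proof of Theorem \ref{thm:main}}
\setcounter{equation}{0}\def\theequation{A.\arabic{equation}}

For $x\in\mathbb{R}^K$, let $u=U'x$, $v=Q'x$ and $w=u+D^{-1}Bv$. Since $x=Uu+Qv$ and $w'Dw=u'Du+2u'Bv+v'B'D^{-1}Bv$, we have:
\begin{equation}\label{eq:square}
x'\hat Ax=w'Dw+v'Mv+u'U'\hat\Psi Uu .
\end{equation}

Let $\mu=\delta_j(M)$, and take orthonormal eigenbases of $\hat A$ and $M$, ordered by decreasing eigenvalues. Choose a unit vector $x$ such that:
\begin{itemize}
\item[(i)] $x$ is orthogonal to the first $p+j-1$ eigenvectors of $\hat A$, so that $x'\hat Ax\leq\delta_{p+j}(\hat A)$;
\item[(ii)] $v$ is orthogonal to the last $K-k-j$ eigenvectors of $M$, so that $v'Mv\geq\mu|v|^2$;
\item[(iii)] $w_i=0$ for the $k-p$ indices with $D_{ii}<0$, so that $w'Dw\geq\gamma|w|^2$.
\end{itemize}
Such a vector exists because these are $K-1$ homogeneous linear equations in $x$. From (\ref{eq:square}) and $|v|^2=1-|u|^2$, we get:
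\begin{equation}\label{eq:test}
\delta_{p+j}(\hat A)-\mu\;\geq\;\gamma|w|^2-\mu|u|^2+u'U'\hat\Psi Uu .
\end{equation}
Now $|\mu|\leq\varepsilon+\varepsilon^2/\gamma\leq2\varepsilon$, and $|u|^2=|w-D^{-1}Bv|^2\leq2|w|^2+2\varepsilon^2/\gamma^2$. Therefore:
\begin{equation*}
\delta_{p+j}(\hat A)-\mu\;\geq\;\gamma|w|^2-3\varepsilon|u|^2\;\geq\;(\gamma-6\varepsilon)|w|^2-6\varepsilon^3/\gamma^2\;\geq\;-6\varepsilon^3/\gamma^2 .
\end{equation*}

For the upper bound, apply this inequality to $-A$ and $-\hat\Psi$, with $K-k+1-j$ in place of $j$. Then $M$ becomes $-M$ and $p$ becomes $k-p$, while $\varepsilon$ and $\gamma$ are unchanged. The left-hand side becomes
\begin{equation*}
\delta_{K+1-p-j}(-\hat A)-\delta_{K-k+1-j}(-M)=\mu-\delta_{p+j}(\hat A),
\end{equation*}
which proves (\ref{eq:main}). \hfill$\square$

\end{document}
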